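\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dya}[1]{|#1\rangle\langle#1|}
\newcommand{\ot}{\otimes}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Pinwheel channels: one ebit by separable operations,\\ almost none by LOCC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

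\begin{abstract}
A platypus channel joins two useless channels through a common environment. It carries one perfectly private bit, while a partial transposition argument shows that its quantum capacity is small. We construct an explicit family of channels with the same design whose quantum capacity is small for a reason that no such argument can detect. Their private and classical capacities equal one. With the help of separable operations, every single use yields a perfect ebit. With the help of local operations and unlimited two-way classical communication (LOCC), their quantum capacity tends to zero as the dimension grows, and above our bound the fidelity decays exponentially. In particular, for every $\ep>0$ there is a state, of sufficiently large dimension, that separable operations convert exactly to and from one ebit, but whose LOCC distillable entanglement is at most $\ep$. Hence no normalized quantity that is monotone under separable operations approximates distillable entanglement within any constant factor. The proof shows that LOCC can hardly distinguish many copies of this state from many copies of a fixed separable state.
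\end{abstract}

\section{Introduction}

A quantum channel can transmit secret bits at a higher rate than qubits. The platypus channels of Leditzky, Leung, Siddhu, Smith and Smolin~\cite{LLSSS} are among the simplest examples. The input space of such a channel is a sum of two blocks. Each block alone is sent to a fixed output, and every Kraus operator has rank two and couples one direction in each block. The private and classical capacities equal one, whereas the quantum capacity of the $d$-dimensional member $\mathcal M_d$ is at most $\log(1+1/\sqrt{d-1})$.

The rank-two structure suggests an explanation for this gap. Sending half of a suitable entangled state through the channel leaves Alice and Bob with a mixture of mutually orthogonal ebits. They certainly hold an ebit, but they do not know where it sits in their Hilbert spaces. For the platypus channels, the obstacle to finding it is visible to partial transposition. It therefore persists if the parties are granted arbitrary \emph{separable} operations, which are those with product Kraus operators.

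This raises a natural question. Suppose that a separable operation can locate the ebit perfectly. Must local operations and classical communication (LOCC) then recover some fixed fraction of it, given arbitrarily many copies and rounds?

The question matters beyond these examples. Since the work of Rains~\cite{Rains99,Rains01} and of Vedral and Plenio~\cite{VP}, the standard way to bound distillable entanglement has been to enlarge LOCC to separable operations, or further to operations preserving positivity of the partial transpose (PPT). One would like to know how much this step can lose. Separable measurements are known to be stronger than LOCC measurements~\cite{NLWE}, and gaps are known for single-copy entanglement transformations~\cite{CCL}. These results do not settle the matter, because in the asymptotic setting entanglement taken from some copies can be used to process others.

We show that the step can lose essentially everything.

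\subsection{Main results}

For each prime $p>11$, Section~\ref{sec:def} defines a state $\rho_p$ and a separable state $\sigma_p$, both of local dimension $2p^{22}$, and a channel $\WC_p$. We call $\WC_p$ a \emph{pinwheel channel}. We write $E_D$ for LOCC distillable entanglement and $\QC,\PC,\CC$ for the unassisted quantum, private and classical capacities. The quantum capacities assisted by LOCC and by separable operations are $\QC_\leftrightarrow$ and $\QC_{\rm SEP}$. Throughout, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $0<\ep<1$, and let $p$ be a prime with $\log p\ge C_0\,\ep^{-20}$.
\begin{enumerate}
\item[(a)] A separable operation maps one copy of $\rho_p$ exactly to one ebit, and LOCC maps one ebit exactly to $\rho_p$.
\item[(b)] If an LOCC protocol acting on $\rho_p^{\ot n}$ attains fidelity $F$ with a maximally entangled state of Schmidt rank $K$, then
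\begin{equation}\label{eq:fid}
F\le\max\{2^{\ep n+1}/K,\ 2^{-n}\}.
\end{equation}
In particular, $E_D(\rho_p)\le\ep$.
\item[(c)] The bound \eqref{eq:fid} also holds for every adaptive LOCC-assisted protocol with $n$ uses of $\WC_p$, and
\begin{equation}
\QC(\WC_p)\le\QC_\leftrightarrow(\WC_p)\le\ep,\qquad
\QC_{\rm SEP}(\WC_p)=\PC(\WC_p)=\CC(\WC_p)=1 .
\end{equation}
\end{enumerate}
\end{theorem}

Neither the number of rounds nor the amount of classical communication is restricted. The upper bounds follow from a statement about hypothesis testing.

\begin{theorem}\label{thm:test}
Let $\ep$ and $p$ be as in Theorem~\ref{thm:main}. For every $n\ge1$ and every LOCC test $M$,
\begin{equation}\label{eq:test}
\Tr M\rho_p^{\ot n}\le\max\{2^{\ep n}\Tr M\sigma_p^{\ot n},\ 2^{-n}\}.
\end{equation}
In contrast, a separable test accepts $\rho_p^{\ot n}$ with probability $1$ and $\sigma_p^{\ot n}$ with probability $2^{-n}$.
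\end{theorem}

The idea is as follows. The ebits in $\rho_p$ occupy the $2\times2$ tiles of a tiling of the product basis. Each tile has its own phase, and these phases cancel unless the parties learn a great deal about which tile they hold. A separable measurement learns the tile in one step. An LOCC protocol must learn it gradually, and the tiling is so irregular that partial knowledge almost always distinguishes the corners of the tile, which destroys the ebit. The main work is to make this argument valid for collective protocols on many copies, at any rate above $\ep$.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:def} defines the tiling, the states and the channels, and Section~\ref{sec:easy} evaluates the capacities that equal one. Section~\ref{sec:single} proves a classical trade-off between locating a tile and disturbing it. Section~\ref{sec:many} reduces many-copy LOCC tests to this trade-off and completes both proofs. Section~\ref{sec:disc} gives consequences and compares them with earlier work, and Section~\ref{sec:end} concludes.

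\section{Preliminaries}\label{sec:prelim}

\subsection{Operations and capacities}

All systems are finite dimensional and logarithms have base two. We write $\Phi_K$ for the projector onto $K^{-1/2}\sum_k\ket{kk}$. The fidelity of a state $\tau$ with it is $\Tr\Phi_K\tau$, and an ebit is $\Phi_2$. A state of Schmidt number $r$ has fidelity at most $r/K$ with $\Phi_K$~\cite{TH}, and separable operations do not increase the Schmidt number.

Distillable entanglement and the assisted quantum capacities are the largest rates $\frac1n\log K$ at which the fidelity can tend to one. For channels, the assisting operations may be applied before, between and after the channel uses. See~\cite[Sec.~2]{LLSSS} for $\QC$, $\PC$ and $\CC$. A \emph{test} is a two-outcome measurement, identified with its accepting operator $M$.

\subsection{Transcripts}

Our inequalities pass to limits, so it suffices to treat LOCC protocols with finitely many rounds and outcomes. We may assume that the transcript is a string $\pi=(m_1,\dots,m_T)$ of bits, that each position belongs to a speaker fixed in advance, and that acceptance depends only on $\pi$.

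Every prefix $\pi$ of a transcript has a product POVM element $P_\pi\ot Q_\pi$. If Alice speaks next, then $P_{\pi0}+P_{\pi1}=P_\pi$ and $Q_{\pi0}=Q_{\pi1}=Q_\pi$. The symmetric rule holds for Bob. For computational basis vectors put $P_\pi(x)=\bra xP_\pi\ket x$ and $Q_\pi(y)=\bra yQ_\pi\ket y$. Then $P_\pi(x)Q_\pi(y)$ is the transcript distribution of a \emph{classical} protocol with inputs $x,y$. In this protocol Alice extends $\pi$ by the bit $m$ with probability $P_{\pi m}(x)/P_\pi(x)$, and Bob acts likewise.

\subsection{Three estimates}

The symbols $H$, $I$ and $D$ denote Shannon entropy, mutual information and relative entropy. A variable that is averaged without a specified law is uniform.

First, if $Z>0$ is a random variable with $\Ex[1/Z]\le1$, then $\log(1/Z)\le1/Z$ gives
\begin{equation}\label{eq:pos}
\Ex(\log Z)^+\le\Ex\log Z+1 .
\end{equation}

Second, let $\omega=e^{2\pi i/p}$, let $A$ be a matrix over $\Fp$, and let $|f|,|g|\le1$. Then
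\begin{equation}\label{eq:bil}
\big|\Ex_{u,v}f(u)g(v)\,\omega^{\langle u,Av\rangle}\big|\le p^{-\operatorname{rank}(A)/2}.
\end{equation}
Indeed, by Cauchy--Schwarz in $u$, the square of the left side is at most $\Pr_{v,v'}[Av=Av']$.

Third, Weil's bound~\cite{Weil} states that $|\Ex_{s\in\Fp}\,\omega^{q(s)}|\le(r-1)/\sqrt p$ for every polynomial $q$ over $\Fp$ of degree $r$ with $1\le r<p$.

\section{Definition of channels}\label{sec:def}

\subsection{The pinwheel tiling}

Fix a prime $p>11$. Let
\[
V=\Fp^{11},\qquad \Omega=V^2,\qquad \EC=V^4,\qquad N=|\Omega|=p^{22},\qquad \gamma(s)=(s,s^2,\dots,s^{11}).
\]
The $N^2$ elements $e=(z_0,z_1,z_2,z_3)$ of $\EC$ are called \emph{tiles}. With indices taken modulo $4$, define four labels and a phase by
\begin{equation}\label{eq:labels}
t_j=\langle z_j,z_{j+1}\rangle,\qquad
\ell_j(e)=\big(z_j,\ z_{j+2}+\gamma(t_j)\big)\in\Omega,\qquad
\theta(e)=\omega^{\langle z_0,\Sigma z_1\rangle}.
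\end{equation}
Here $\Sigma$ is the $11\times11$ nilpotent Jordan block. Alice and Bob each have a basis indexed by $\XC=\{0,1\}\times\Omega$. For a bit $b$ put
\[
x(e,b)=(b,\ell_{2b}(e)),\qquad y(e,b)=(b,\ell_{2b+1}(e)).
\]
The four pairs $(x(e,b),y(e,c))$ are the \emph{corners} of $e$. The next three lemmas contain all that we use about this construction. They are proved in Section~\ref{sec:props}.

\begin{lemma}[Tiling]\label{lem:tile}
The map $(e,b,c)\mapsto(x(e,b),y(e,c))$ is a bijection from $\EC\times\{0,1\}^2$ to $\XC^2$.
\end{lemma}

\begin{lemma}[Mixing]\label{lem:mix}
For all $h_0,\dots,h_3\colon\Omega\to[0,1]$,
\[
\Ex_e\prod_{j=0}^3h_j(\ell_j(e))\le\prod_{j=0}^3\Ex h_j+\frac{41}{\sqrt p}.
\]
\end{lemma}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $e_1,\dots,e_k$ be independent uniform tiles. Let $\alpha$ be a function of their labels $\ell_0,\ell_2$ and let $\beta$ be a function of their labels $\ell_1,\ell_3$, with $|\alpha|,|\beta|\le1$. For all signs $\varsigma_i\in\{1,-1\}$,
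\[
\Big|\Ex\,\alpha\beta\prod_{i=1}^k\theta(e_i)^{\varsigma_i}\Big|\le p^{-k}.
\]
\end{lemma}

\subsection{The states $\rho_p,\sigma_p$ and the channel $\WC_p$}

We place one ebit on each tile:
\begin{equation}
\ket{\psi_e}=\frac1{\sqrt2}\sum_{b=0}^1\theta(e)^b\,\ket{x(e,b)}\ot\ket{y(e,b)},\qquad
\rho_p=\Ex_e\dya{\psi_e}.
\end{equation}
Dephasing the ebits gives the separable state
\begin{equation}
\sigma_p=\Ex_{e,b}\ \dya{x(e,b)}\ot\dya{y(e,b)}.
\end{equation}
Let $\TC_p$ be the map with the rank-two Kraus operators
\begin{equation}
K_e=\frac1{\sqrt N}\sum_{b=0}^1\theta(e)^b\,\ket{y(e,b)}\bra{x(e,b)} .
\end{equation}
By Lemma~\ref{lem:tile}, each basis vector belongs to exactly $N$ tiles, so $\TC_p$ is a channel. Its normalized Choi state is $\rho_p$. The same lemma shows that every state in the block with first bit $b$ is sent to $\dya b\ot\one/N$. Thus $\TC_p$, like a platypus channel, consists of two constant channels joined through the environment.

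Let $V_g$ range over the $4N^2$ products of a qubit Pauli operator and a Weyl operator on $\mathbb C^N$. The pinwheel channel applies a random $V_g$ before $\TC_p$ and gives $g$ to the receiver:
\begin{equation}
\WC_p(\tau)=\Ex_g\ \dya g\ot\TC_p(V_g\tau V_g^\dagger).
\end{equation}

One use of $\WC_p$ and one copy of $\rho_p$ are interconvertible by LOCC, by the argument of~\cite{BDSW}. Given $\rho_p$, Alice performs the teleportation measurement on the input and her share, and sends the outcome $g$. This implements $\WC_p$. Given $\WC_p$, she sends half of $\Phi_{2N}$, learns $g$ from Bob, and undoes $V_g^T$ on her half. This produces $\rho_p$.

\subsection{Proofs of the tiling properties}\label{sec:props}

\begin{proof}[Proof of Lemma~\ref{lem:tile}]
A corner displays $b$, $c$ and two cyclically adjacent labels $\ell_j,\ell_{j+1}$. Their first components give $z_j$ and $z_{j+1}$, hence $t_j$. The second component of $\ell_j$ now gives $z_{j+2}$, hence $t_{j+1}$. The second component of $\ell_{j+1}$ then gives $z_{j+3}$. So the map is injective, and both sets have $4N^2$ elements.
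\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We replace $t_0,\dots,t_3$, one at a time, by independent uniform elements of $\Fp$. To bound the change at step $j$, fix all variables except $z_j$ and $z_{j+1}$. The factor with index $j+1$ depends only on $z_{j+1}$, and the factor with index $j+2$ depends only on $z_j$. Splitting according to the value of $t_{j+3}$ writes the factor with index $j+3$ as a sum of at most $p$ products $f(z_j)g(z_{j+1})$ with $|f|,|g|\le1$. The factor with index $j$ differs from its replacement, averaged over the new variable, by
\[
\sum_{s\in\Fp}h_j\big(z_j,z_{j+2}+\gamma(s)\big)\,\frac1p\sum_{a\ne0}\omega^{a(\langle z_j,z_{j+1}\rangle-s)} .
\]
By \eqref{eq:bil}, each step changes the expectation by at most $p^2\cdot p^{-11/2}$.

After four steps we have $\Ex\prod_j\tilde h_j(z_j,z_{j+2})$, where $\tilde h(z,w)=\Ex_sh(z,w+\gamma(s))$. Put $\bar h(z)=\Ex_wh(z,w)$. By Weil's bound, the average over $s$ multiplies each nontrivial Fourier coefficient in $w$ by a number of modulus at most $10/\sqrt p$. Hence $\|\tilde h_j-\bar h_j\|_2\le10/\sqrt p$. Replacing all four $\tilde h_j$ by $\bar h_j$ costs at most $40/\sqrt p$ and gives $\prod_j\Ex h_j$. Finally, $4p^{-7/2}\le p^{-1/2}$.
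\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Split the expectation into $p^{4k}$ parts according to the values of all $t_j(e_i)$. In each part, $\alpha$ is a function of the variables $z_0,z_2$ and $\beta$ is a function of the variables $z_1,z_3$. Write each constraint as $\one[t_j=s]=\Ex_a\,\omega^{a(t_j-s)}$.

For fixed values of the $a$'s, the exponent of $\omega$ is a constant plus a bilinear form between the two groups of variables. This form is block diagonal in $i$. Its $i$th block has a submatrix $\varsigma_i\Sigma+a\one$, whose rank is at least $10$. By \eqref{eq:bil}, each part has modulus at most $p^{-5k}$.
\end{proof}

\section{Private, classical and separably assisted capacities}\label{sec:easy}

\begin{proposition}\label{prop:easy}
For every prime $p>11$, part (a) of Theorem~\ref{thm:main} and the last sentence of Theorem~\ref{thm:test} hold, and $\QC_{\rm SEP}(\WC_p)=\PC(\WC_p)=\CC(\WC_p)=1$.
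\end{proposition}

\begin{proof}
Put $A_e=\sum_b\ket b\bra{x(e,b)}$ and $B_e=\sum_b\theta(e)^{-b}\ket b\bra{y(e,b)}$. By Lemma~\ref{lem:tile}, $\sum_eA_e^\dagger A_e\ot B_e^\dagger B_e=\one$. The operator $A_e\ot B_e$ maps $\ket{\psi_e}$ to $(\ket{00}+\ket{11})/\sqrt2$ and annihilates all other $\ket{\psi_{e'}}$. These Kraus operators therefore define a separable operation that maps $\rho_p$ to $\Phi_2$. Conversely, the parties can choose $e$ at random, embed an ebit in that tile, and forget $e$.

For the separable test, apply this operation to each copy, measure both qubits in the basis $\ket\pm$, and accept if the outcomes agree on every copy. Each copy of $\sigma_p$ passes with probability $1/2$.

Since $\WC_p$ and $\rho_p$ are interconvertible, $\QC_{\rm SEP}(\WC_p)\ge1$. Equality holds because $\rho_p^{\ot n}$ has Schmidt number at most $2^n$.

To send a private bit $b$, Alice inputs $\dya b\ot\one/N$. The operator $V_g$ turns this into $\tau=\dya{b'}\ot\one/N$, where $b\oplus b'$ is determined by $g$. Bob sees $b'$ and $g$ and so recovers $b$. For each $g$, the environment has matrix elements $\Tr K_e\tau K_{e'}^\dagger=\delta_{ee'}/N^2$, by Lemma~\ref{lem:tile}. These do not depend on $b$, so $\PC(\WC_p)\ge1$.

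For the converse, let $\tau$ be any output of $\TC_p^{\ot n}$, and let $q$ be the distribution of its $n$ block bits. Dephasing these bits gives $\sum_bq(b)\dya b\ot\one/N^n$, which has entropy $H(q)+n\log N$. Such a dephasing raises the entropy by at most $H(q)$, so $\tau$ has entropy at least $n\log N$. The Holevo information of $\TC_p^{\ot n}$ is therefore at most $n\log(2N)-n\log N=n$. Conditioning on the flags $g$ gives the same bound for $\WC_p^{\ot n}$. Hence $\PC(\WC_p)\le\CC(\WC_p)\le1$.
\end{proof}

\section{Locating a tile disturbs it}\label{sec:single}

This section is classical and concerns a single tile. The processes that arise in Section~\ref{sec:many} are not exactly protocols, so we allow an arbitrary joint law and measure how far it is from being one.

Let $R,X,Y,M_1,\dots,M_T$ be random variables with finitely many values, where $X,Y\in\XC$ and the $M_t$ are bits. Each index $t$ is assigned to Alice or to Bob. We think of $R$ as initial public information and of $\Pi=(M_1,\dots,M_T)$ as a transcript. The \emph{defect} is $\Gamma=\Gamma_A+\Gamma_B$, where
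\begin{equation}\label{eq:defect}
\begin{aligned}
\Gamma_A&=\log(2N)-H(Y|X,R)+\sum_{t\text{ Alice's}}I(M_t;Y|X,R,M_{<t}),\\
\Gamma_B&=\log(2N)-H(X|Y,R)+\sum_{t\text{ Bob's}}I(M_t;X|Y,R,M_{<t}).
\end{aligned}
\end{equation}
It vanishes for a protocol run on independent uniform inputs. The \emph{weight} of a triple $(r,\pi,e)$ is the probability common to all four corners:
\begin{equation}
w(r,\pi,e)=\min_{b,c}\ \Pr[R=r,\ \Pi=\pi,\ X=x(e,b),\ Y=y(e,c)].
\end{equation}
A \emph{list} $\Lambda$ assigns a set of tiles $\Lambda(r,\pi)$ to each $(r,\pi)$. Let $w(\Lambda)$ be the total weight of the triples with $e\in\Lambda(r,\pi)$.

\begin{proposition}\label{prop:single}
If $|\Lambda(r,\pi)|\le\lambda N^2$ for all $r,\pi$, then for every $k>0$,
\begin{equation}\label{eq:single}
w(\Lambda)\le\frac{19(\Gamma+3)}k+2^k\lambda+10^4\,2^{-k/4}+\frac{41\cdot2^{4k}}{\sqrt p}.
\end{equation}
\end{proposition}

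The bound does not depend on $T$. As in~\cite{NLWE}, the proof makes each message weak and stops the process at an intermediate time. Here the stopping time depends on the tile.

\begin{proof}
\emph{Step 1: weak messages.} Before each $M_t$, insert $s$ copies of $M_t$, each flipped independently with probability $1/3$, and assign them to the same speaker. Let $\Lambda$ ignore the new bits. This leaves $w(\Lambda)$ unchanged, and by the chain rule it leaves $\Gamma$ unchanged.

Call a history $(r,\pi)$ \emph{abrupt} if one of its bits has probability less than $1/3$ given $r$ and the earlier bits. This cannot happen at an inserted bit. At an original bit it happens only if the best guess from the past is wrong, which is at most as likely as an error in the majority vote of the $s$ copies. So abrupt histories have probability, and hence weight, $o(1)$ as $s\to\infty$. We relabel the longer transcript as $M_1,\dots,M_T$ and let $s\to\infty$ at the end.

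Let $\FC_t$ be generated by $R$ and $M_{\le t}$. Define the martingales
\[
a_t(x)=2N\Pr[X=x|\FC_t],\quad a'_t(y)=2N\Pr[Y=y|\FC_t],\quad c_t(x,y)=4N^2\Pr[X=x,Y=y|\FC_t].
\]
Let $u_T(e)$ be the minimum of $c_T$ over the corners of $e$, and put $u_t(e)=\Ex[u_T(e)|\FC_t]$. Then $u_t(e)\le c_t(x,y)$ at each corner of $e$, and
\begin{equation}\label{eq:wu}
w(r,\pi,e)=\Pr[R=r,\Pi=\pi]\ u_T(e)/(4N^2).
\end{equation}

\emph{Step 2: the posterior stays close to a product.} Call $(x,y)$ \emph{good} for a history if
\begin{equation}\label{eq:good}
c_0(x,y)\le2^k\qquad\text{and}\qquad c_t(x,y)\le2^{k/6}a_t(x)a'_t(y)\ \text{ for all }t .
\end{equation}
We claim that $(X,Y)$ fails to be good with probability at most $19(\Gamma+3)/k$.

First, $\Ex\log c_0(X,Y)=2\log(2N)-H(X,Y|R)\le\Gamma$. By \eqref{eq:pos} and Markov's inequality, the first condition fails with probability at most $(\Gamma+1)/k$.

For the second condition, write $q_t(\cdot)$ for the probability of the observed bit $M_t$ given $\FC_{t-1}$ and the indicated inputs. Bayes' rule gives
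\[
\frac{c_t(X,Y)}{a_t(X)a_t'(Y)}=Z_t\,Z'_t\,Z''_t,
\]
where, with all products taken over indices $j\le t$,
\begin{gather*}
Z_t=\frac{c_0(X,Y)}{a_0(X)a'_0(Y)}\prod_{j\text{ Alice's}}\frac{q_j(X,Y)}{q_j(X)}\prod_{j\text{ Bob's}}\frac{q_j(X,Y)}{q_j(Y)},\\
Z'_t=\prod_{j\text{ Alice's}}\frac{q_j(\emptyset)}{q_j(Y)},\qquad
Z''_t=\prod_{j\text{ Bob's}}\frac{q_j(\emptyset)}{q_j(X)}.
\end{gather*}
The process $Z'$ is a nonnegative supermartingale for the filtration generated by $Y$ and $\FC_t$, and it starts at one. The same holds for $Z''$ with $X$ in place of $Y$. So each of them ever exceeds $2^{k/18}$ with probability at most $2^{-k/18}\le18/k$.

For the filtration generated by $X$, $Y$ and $\FC_t$, the process $\log Z_t$ is a submartingale, and $1/Z_t$ is a supermartingale of mean at most one. Moreover $\Ex\log Z_T$ equals $I(X;Y|R)$ plus the two sums in \eqref{eq:defect}, so it is at most $\Gamma$. Stop $Z$ when it first exceeds $2^{k/18}$ and apply \eqref{eq:pos} to the stopped value. This shows that $Z$ ever exceeds $2^{k/18}$ with probability at most $18(\Gamma+1)/k$. Adding the four probabilities proves the claim.

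The weight of a triple is at most the probability of any one of its corners. Hence the triples with a corner that is not good have total weight at most $19(\Gamma+3)/k$.

\emph{Step 3: maximal functions.} Let $A_t=\Ex_x\max_{j\le t}a_j(x)^{3/4}$, with $A_{-1}=0$. Integrating Doob's maximal inequality gives $\Ex[\max_{j\ge t}a_j(x)^{3/4}\,|\,\FC_t]\le4a_t(x)^{3/4}$. Since $\Ex_xa_t(x)=1$, it follows that
\[
\Ex[A_T-A_{t-1}|\FC_t]\le4 .
\]
With $\Delta_t=A_t-A_{t-1}\ge0$ we have $A_T^4\le4!\sum_{t_1\le t_2\le t_3\le t_4}\Delta_{t_1}\Delta_{t_2}\Delta_{t_3}\Delta_{t_4}$. Summing over $t_4,t_3,t_2,t_1$ in turn, and conditioning at each stage, gives $\Ex A_T^4\le4!\cdot4^4<9^4$. This is the standard energy inequality for increasing processes~\cite{Garsia}.

Define the random functions
\[
f(x)=\min\{2^k,\ 1+\max_ta_t(x)^{3/4}\},\qquad g(y)=\min\{2^k,\ 1+\max_ta'_t(y)^{3/4}\}.
\]
Their averages $\bar f,\bar g$ over $\XC$ have fourth moments at most $10^4$, so $\Ex\bar f^2\bar g^2\le10^4$. For each history, apply Lemma~\ref{lem:mix} to the restrictions of $f/2^k$ and $g/2^k$ to the two halves of $\XC$. The product of the two half-averages of $f$ is at most $\bar f^2$, and likewise for $g$. Thus
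\begin{equation}\label{eq:four}
\Ex\ \Ex_e\prod_{b=0}^1f(x(e,b))\,g(y(e,b))\le10^4+41\cdot2^{4k}/\sqrt p .
\end{equation}

\emph{Step 4: crossing the level $2^k$.} By \eqref{eq:wu}, the triples with $e\in\Lambda(r,\pi)$ and $u_T(e)\le2^k$ have weight at most $2^k\lambda$. It remains to treat the triples for which $u_T(e)>2^k$, the history is not abrupt, and all corners are good.

Let $\tau$ be the first time at which $u_t(e)>2^k$. For the remaining triples, $\tau\ge1$ by \eqref{eq:good}. On observing a bit of probability at least $1/3$, a nonnegative martingale grows by a factor of at most $3$. Together with \eqref{eq:good} and $c_\tau\ge u_\tau$, this gives
\begin{equation}\label{eq:cross}
u_\tau(e)\le3\cdot2^k,\qquad a_\tau(x(e,b))\,a'_\tau(y(e,b))\ge2^{5k/6}\quad(b=0,1).
\end{equation}
Let $\mathcal G_e$ be the event that $\tau\le T$ and \eqref{eq:cross} hol. It is determined at time $\tau$, so optional stopping gives
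\[
\Ex[u_T(e)\one_{\mathcal G_e}]=\Ex[u_\tau(e)\one_{\mathcal G_e}]\le3\cdot2^k\Pr[\mathcal G_e].
\]
On $\mathcal G_e$ we have $f(x(e,b))g(y(e,b))\ge2^{5k/8}$ for both $b$. The truncation at $2^k$ does no harm here, because $f,g\ge1$. By \eqref{eq:wu}, \eqref{eq:four} and Markov's inequality, the remaining weight is at most
\[
\tfrac34\,2^k\,\Ex_e\Pr[\mathcal G_e]\le2^{k}\,2^{-5k/4}\big(10^4+41\cdot2^{4k}/\sqrt p\big).
\]
Adding the contributions proves \eqref{eq:single}.
\end{proof}

\section{Upper bounds for LOCC}\label{sec:many}

Fix $\ep$ and $p$ as in Theorem~\ref{thm:main}, and set
\begin{equation}\label{eq:const}
\kappa=\frac{\ep^2}{32},\qquad \eta=\frac{\kappa\ep}4,\qquad \delta=\frac\eta4,\qquad \xi=\frac{\delta\kappa}{64}=2^{-20}\ep^5 .
\end{equation}
We will show that every LOCC test on $n\ge44/(\xi\ep)$ copies satisfies
\begin{equation}\label{eq:goal}
\Tr M\rho_p^{\ot n}\le2^{\ep n}\Tr M\sigma_p^{\ot n}+2^{-n}.
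\end{equation}
This implies \eqref{eq:test} for all $n$: apply \eqref{eq:goal} to $M^{\ot r}$, take $r$th roots, and let $r\to\infty$.

Suppose that some test $M=\sum_{\pi\text{ accepting}}P_\pi\ot Q_\pi$ violates \eqref{eq:goal}. We extract from it a single-tile process that contradicts Proposition~\ref{prop:single}. In this section $e\in\EC^n$ and $b,b'\in\{0,1\}^n$, and the strings $x(e,b),y(e,b)\in\XC^n$ are defined coordinatewise.

\subsection{Coherences on unlocated tiles cancel}

Abbreviate $x=x(e,b)$, $x'=x(e,b')$, $y=y(e,b)$ and $y'=y(e,b')$. Then
\begin{equation}\label{eq:expand}
\Tr M\rho_p^{\ot n}=\sum_{\pi\text{ accepting}}\Ex_e\ 2^{-n}\sum_{b,b'}\bra{x'}P_\pi\ket x\,\bra{y'}Q_\pi\ket y\prod_{i=1}^n\theta(e_i)^{b_i-b_i'} .
\end{equation}

For $L\subseteq[n]$, let $P_\pi^L(x)$ be the average of $P_\pi(\cdot)$ over the $\Omega$-components of the coordinates in $L$, with the rest of $x$ held fixed. Let $L_\pi(x)$ be a set maximizing $p^{\delta|L|}P^L_\pi(x)$, with ties broken by a fixed rule. Informally, $L_\pi(x)$ consists of the coordinates about which $\pi$ says little. This device is modeled on the density-restoring partitions of~\cite{GPW}. For $L=L_\pi(x)$, maximality gives
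\begin{align}
P_\pi(x)&\le p^{\delta n}P_\pi^L(x),\label{eq:low}\\
P_\pi^L(x)&\ge p^{\delta|J|}P_\pi^{L\cup J}(x)\qquad\text{for all }J\subseteq[n]\setminus L.\label{eq:high}
\end{align}
Make the same definitions for Bob, and let $L_1,L_2,L_3,L_4$ be the sets belonging to $x,x',y,y'$. Call the term $(e,\pi,b,b')$ of \eqref{eq:expand} \emph{hidden} if the set
\begin{equation}\label{eq:hidden}
J_0=\{i:b_i\ne b_i'\}\cap L_1\cap L_2\cap L_3\cap L_4
\end{equation}
has at least $\eta n$ elements. Otherwise call it \emph{exposed}.

\begin{lemma}\label{lem:hidden}
The sum of the hidden terms has modulus at most $2^{-n-1}$.
\end{lemma}

\begin{proof}
Fix $\pi,b,b'$ and values of $L_1,\dots,L_4$ with $|J_0|\ge\eta n$. Also fix the tiles outside $J_0$. The quantity
\[
\alpha=\bra{x'}P_\pi\ket x\ \one[L_\pi(x)=L_1,\ L_\pi(x')=L_2]
\]
depends on the tiles in $J_0$ only through their labels $\ell_0,\ell_2$. Positivity of $P_\pi$ and \eqref{eq:low} give
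\[
|\alpha|\le p^{\delta n}\big(P_\pi^{L_1}(x)P_\pi^{L_2}(x')\big)^{1/2},
\]
and the right side does not depend on the tiles in $J_0$. The corresponding statements hold for Bob.

Apply Lemma~\ref{lem:cancel} to the tiles in $J_0$, average over the other tiles, and sum over $\pi$. The result has modulus at most
\[
p^{(2\delta-\eta)n}\ \Ex_e\sum_\pi\Big(P_\pi^{L_1}(x)Q_\pi^{L_3}(y)\cdot P_\pi^{L_2}(x')Q_\pi^{L_4}(y')\Big)^{1/2}\le p^{-\eta n/2}.
\]
The last step is Cauchy--Schwarz, using $\sum_\pi P^L_\pi(x)Q^{L'}_\pi(y)=1$ for fixed $L,L'$. Summing over $b,b'$ with the factor $2^{-n}$, and over the four sets, gives $(32p^{-\eta/2})^n$. This is at most $4^{-n}\le2^{-n-1}$ when $C_0$ is large.
\end{proof}

\subsection{The exposed terms contain many free bits}

Let
\[
\nu(e,b,\pi)=N^{-2n}2^{-n}P_\pi(x(e,b))Q_\pi(y(e,b)).
\]
This is the law obtained by running the test on $\sigma_p^{\ot n}$. Each term of \eqref{eq:expand}, including its normalizing factors, has modulus at most $\sqrt{\nu(e,b,\pi)\nu(e,b',\pi)}$. Let $Z$ be the sum of these square roots over the exposed terms with accepting $\pi$. Lemma~\ref{lem:hidden} and the failure of \eqref{eq:goal} give
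\begin{equation}\label{eq:Z}
Z>2^{\ep n}\Tr M\sigma_p^{\ot n}+2^{-n-1}.
\end{equation}

Dividing these square roots by $Z$ defines a law $\mu$ of random variables $(E,\Pi,B,B')$. Passing to a tilted law in this way is in the spirit of~\cite{TW}. Put $G=(E,\Pi,B)$. The law $\mu$ is symmetric in $B$ and $B'$, so
\[
\log Z=\Ex_\mu\big[\log\nu(E,B,\Pi)-\log\mu(E,\Pi,B,B')\big]=H(B'|G)-D(\mu_{EB\Pi}\|\nu).
\]
Since $\mu$ is supported on accepting transcripts, $D(\mu_{EB\Pi}\|\nu)\ge-\log\Tr M\sigma_p^{\ot n}$. Combining this with \eqref{eq:Z} and $H(B'|G)\le n$ yields
\begin{equation}\label{eq:HD}
H(B'|G)\ge\ep n,\qquad D(\mu_{EB\Pi}\|\nu)\le2n+1\le3n .
\end{equation}

Choose $S\subseteq[n]$ to maximize $H(B'_S|G)-\ep|S|/2$. The maximum is at least $\ep n/2$, and it cannot be increased by deleting a coordinate. Hence
\begin{equation}\label{eq:S}
|S|\ge\ep n/2,\qquad H(B_i'|G,B'_{S\setminus i})\ge\ep/2\quad\text{for all }i\in S .
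\end{equation}
For $i\in S$ define
\[
v_i(G)=\Ex\Big[\min_{c\in\{0,1\}}\Pr[B_i'=c\,|\,G,B'_{S\setminus i}]\ \Big|\ G\Big].
\]
Call $i\in S$ \emph{free} if $v_i(G)\ge\kappa$. This event depends only on $G$.

The binary entropy of $q$ is at most $2\sqrt{\min(q,1-q)}$. So \eqref{eq:S} and Jensen's inequality give $\Ex v_i\ge\ep^2/16=2\kappa$. Also $\Pr[B_i'\ne B_i|G]\ge v_i(G)$. Therefore
\[
\Pr[i\text{ is free and }B'_i\ne B_i]\ge\Ex\big[v_i\one[v_i\ge\kappa]\big]\ge\kappa .
\]
On average, then, there are at least $\kappa|S|$ free coordinates on which $B$ and $B'$ differ. Every term in the support of $\mu$ is exposed, so fewer than $\eta n\le\kappa|S|/2$ of these coordinates lie in all four sets $L_j$. Consequently there is a fixed index $j\in\{1,2,3,4\}$ such that, with $L=L_j$,
\begin{equation}\label{eq:J}
J=\{i\in S:\ i\text{ is free},\ i\notin L\}\qquad\text{satisfies}\qquad\Ex|J|\ge\kappa|S|/8 .
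\end{equation}

\subsection{A free coordinate is often located}

Let $m=\lfloor\xi\ep n/44\rfloor$. Then
\begin{equation}\label{eq:m}
88m\le4\xi|S|,\qquad n/m\le88/(\xi\ep).
\end{equation}
Independently of everything else, draw $g$ and $h$ independently and uniformly from $\{1,\dots,m\}$. Then draw uniformly random disjoint subsets $\{i\},U_A,U_B,F$ of $S$ with
\begin{equation}\label{eq:frame}
|U_A|=m-g,\qquad|U_B|=m-h,\qquad|F|=g+h-2 .
\end{equation}
We call this choice a \emph{frame}. Conditional probabilities and entropies below are computed for a fixed frame, and then averaged over frames.

Put $U=U_A\cup U_B$, and let $E^*$ be the string of tiles outside $U\cup\{i\}$. Define the list
\begin{equation}\label{eq:list}
\Lambda=\big\{e\in\EC:\ \Pr[E_i=e\,|\,E^*,\Pi]\ge p^\xi/N^2\big\}.
\end{equation}
It has at most $p^{-\xi}N^2$ elements.

\begin{lemma}\label{lem:list}
On average over frames, $\Pr[i\text{ is free and }E_i\in\Lambda]\ge\xi/22$.
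\end{lemma}

\begin{proof}
Let $\Theta=(B,B',J,L)$, so that $H(\Theta)\le4n$. Fix a value of $\Theta$. For disjoint sets of coordinates $A,A'$, define the entropy deficit
\[
\mathrm{d}(A|A')=|A|\log N^2-H(E_A|E_{A'},\Pi)\ge0,
\]
computed conditionally on that value.

Suppose that $L$ belongs to $x=x(E,B)$; the other three cases are identical. Fix $\Pi$ and the tiles outside $J$. The average of $P^L_\Pi(x)$ over uniform tiles in $J$ is $P_\Pi^{L\cup J}(x)$, which is positive on the support of $\mu$. By \eqref{eq:high} and Markov's inequality, $E_J$ is confined to a fraction $p^{-\delta|J|}$ of $\EC^J$. Thus
\[
\mathrm d(J|J^c)\ge\delta|J|\log p .
\]
Deleting one coordinate from either argument of $\mathrm d$ lowers it by at most $\log N^2=44\log p$. Using the chain rule, and the fact that conditioning reduces entropy, we get
\[
\sum_{i'\in J\setminus U}\mathrm d\big(\{i'\}\,\big|\,(U\cup\{i'\})^c\big)\ \ge\ \mathrm d(J\setminus U\,|\,J^c\setminus U)\ \ge\ (\delta|J|-88m)\log p .
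\]
Given $U$, the coordinate $i$ is uniform on $S\setminus U$. Average over $\Theta$ and over frames, and use \eqref{eq:J}, \eqref{eq:m} and $\delta\kappa/8=8\xi$. This gives
\begin{equation}\label{eq:deficit}
\Ex\Big[\one[i\in J]\,\log\big(N^2\mu(E_i|E^*,\Pi,\Theta)\big)\Big]\ge4\xi\log p .
\end{equation}

Next we remove $\Theta$ from the conditioning. Let $s_1,s_2,\dots$ be a uniformly random ordering of $S$. The pair $(U,i)$ has the law of $(\{s_1,\dots,s_u\},s_{u+1})$, where $u=2m-g-h$ takes each value with probability at most $1/m$. For a fixed ordering, the chain rule shows that the quantities $I(E_i;\Theta|E^*,\Pi)$ sum over $u$ to at most $H(\Theta)$. Their average over frames is therefore at most $4n/m$.

Apply \eqref{eq:pos} to the ratio $\mu(E_i|E^*,\Pi,\Theta)/\mu(E_i|E^*,\Pi)$. It shows that dropping $\Theta$ from the conditional probability in \eqref{eq:deficit} costs at most $4n/m+1$. By \eqref{eq:m}, this is at most $\xi\log p$ when $C_0$ is large.

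Finally, $\log(N^2\mu(E_i|E^*,\Pi))$ is at most $\xi\log p$ when $E_i\notin\Lambda$, and is always at most $44\log p$. Hence $3\xi\le\xi+44\Pr[i\in J,\ E_i\in\Lambda]$. All elements of $J$ are free, so the lemma follows.
\end{proof}

\subsection{Reduction to one tile}

Given $G$, draw two independent strings $B^A,B^B$ from the conditional law of $B'$. Put
\[
X=x(E,B^A),\qquad Y=y(E,B^B).
\]
Let $\tilde\mu$ be the law of $(X,Y,\Pi)$. We compare it with
\[
\tilde\nu(x,y,\pi)=(2N)^{-2n}P_\pi(x)Q_\pi(y),
\]
the law of the classical protocol on independent uniform inputs.

Each of $(E,B^A,\Pi)$ and $(E,B^B,\Pi)$ has law $\mu_{EB\Pi}$. So the mean of $\log P_\Pi(X)+\log Q_\Pi(Y)$ is the same as when both parties use the string $B$. By Lemma~\ref{lem:tile}, $H(X,Y,\Pi)=H(E,B^A,B^B,\Pi)\ge H(E,B,\Pi)$. The normalizing factors of $\tilde\nu$ and $\nu$ differ by $2^n$. Hence \eqref{eq:HD} gives
\begin{equation}\label{eq:D2}
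D(\tilde\mu\|\tilde\nu)\le D(\mu_{EB\Pi}\|\nu)+n\le4n .
\end{equation}

For each frame, let $O=[n]\setminus(U\cup F\cup\{i\})$ and
\begin{equation}
R=(X_{U_A\cup F},\ Y_{U_B\cup F},\ E_O).
\end{equation}
Then $(R,X_i,Y_i,\Pi)$ is a process of the kind considered in Section~\ref{sec:single}. By Lemma~\ref{lem:tile}, $R$ determines $E^*$, so \eqref{eq:list} is a list for this process. On $O$ we reveal only the tiles and not the bits, which is what keeps a free bit undetermined.

\begin{lemma}\label{lem:weight}
On average over frames, $w(\Lambda)\ge\kappa^2\xi/22$.
\end{lemma}

\begin{proof}
The variable $G^+=(G,B^A_{S\setminus i},B^B_{S\setminus i})$ determines $R$, $\Pi$ and $E_i$. Given $G^+$, the bits $B_i^A$ and $B_i^B$ are independent. Let $q_A$ and $q_B$ be the conditional probabilities of their less likely values. Every corner of $E_i$ then has conditional probability at least $q_Aq_B$, so
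\[
w(\Lambda)\ge\Ex\big[\one[E_i\in\Lambda]\,q_Aq_B\big].
\]
The event $E_i\in\Lambda$ depends only on $G$. Given $G$, the variables $q_A$ and $q_B$ are independent, each with mean $v_i(G)$. Therefore $w(\Lambda)\ge\kappa^2\Pr[i\text{ is free and }E_i\in\Lambda]$, and Lemma~\ref{lem:list} applies.
\end{proof}

The next lemma uses the round structure of LOCC. Its proof adapts the overlapping conditioning of Braverman, Rao, Weinstein and Yehudayoff~\cite{BRWY}.

\begin{lemma}\label{lem:defect}
On average over frames, the defect of $(R,X_i,Y_i,\Pi)$ is at most $8n/m$.
\end{lemma}

\begin{proof}
We show that the average of $\Gamma_A$ is at most $4n/m$. The argument for $\Gamma_B$ is symmetric.

Generate the frame as follows. Choose $h$. Choose uniformly in $S$ a set $U_B$ of size $m-h$, a set $F_0$ of size $h-1$, and an ordered set $W=(j_1,\dots,j_m)$, all disjoint. Only then choose $g$, and put
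\[
i=j_g,\qquad U_A=\{j_{g+1},\dots,j_m\},\qquad F=F_0\cup\{j_1,\dots,j_{g-1}\}.
\]
This has the law \eqref{eq:frame}. Neither $O$ nor $R_0=(X_{W\cup F_0},Y_{U_B\cup F_0},E_O)$ depends on $g$. The pair $(X_i,R)$ consists of $R_0$ together with $Y_{j_1},\dots,Y_{j_{g-1}}$. The chain rule therefore gives
\begin{equation}\label{eq:tele}
\sum_{g=1}^m\Gamma_A=m\log(2N)-H(Y_W|R_0)+\sum_{t\text{ Alice's}}I(M_t;Y_W|R_0,M_{<t}).
\end{equation}

By Lemma~\ref{lem:tile}, $R_0$ is a function of $(X,Y)$. Each of its level sets is a product set, since tiles are rectangles. Under $\tilde\nu$ and given $R_0$, the strings $X$ and $Y$ are thus independent, and $Y_W$ is uniform. Conditioning on a transcript prefix $\pi$ multiplies this law by $P_\pi(x)Q_\pi(y)$ and so preserves independence. Hence, under $\tilde\nu$, each bit $M_t$ of Alice is independent of $Y_W$ given $(R_0,M_{<t})$.

Now expand the relative entropy between the laws of $(R_0,Y_W,M_1,\dots,M_T)$ under $\tilde\mu$ and $\tilde\nu$ by the chain rule, in this order. The term for $Y_W$ equals $m\log(2N)-H(Y_W|R_0)$. The term for a bit $M_t$ of Alice is at least $I(M_t;Y_W|R_0,M_{<t})$, because its reference law does not depend on $Y_W$. All other terms are nonnegative. By data processing and \eqref{eq:D2}, the right side of \eqref{eq:tele} is at most $4n$.
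\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
For each frame, apply Proposition~\ref{prop:single} with $\lambda=p^{-\xi}$ and $k=(\xi/8)\log p$. Average over frames. Lemmas~\ref{lem:weight} and~\ref{lem:defect}, together with \eqref{eq:m}, give
\[
\frac{\kappa^2\xi}{22}\le\frac{152}{\xi\log p}\Big(\frac{704}{\xi\ep}+3\Big)+p^{-7\xi/8}+10^4p^{-\xi/32}+41p^{(\xi-1)/2}.
\]
By \eqref{eq:const}, the left side is a positive absolute constant times $\ep^9$. The last three terms are $O(p^{-\xi/32})$, hence $O(1/(\xi\log p))$. So the right side is at most an absolute constant times $\ep^{-11}/\log p$. This is impossible when $\log p\ge C_0\ep^{-20}$ and $C_0$ is large. Thus \eqref{eq:goal} holds, and \eqref{eq:test} follows. The separable test was given in Proposition~\ref{prop:easy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
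Part (a) and the equalities in (c) are Proposition~\ref{prop:easy}.

For (b), append the following test to the distillation protocol. Alice announces a random unitary $U$ from a finite unitary $2$-design. She measures in the basis $U\ket k$, Bob measures in the basis $\bar U\ket k$, and they accept if the outcomes agree. The accepting operator is
\[
\frac{\one+K\Phi_K}{K+1}\ge\Phi_K .
\]
The combined LOCC test accepts $\rho_p^{\ot n}$ with probability at least $F$. On $\sigma_p^{\ot n}$ the protocol has a separable output, which is accepted with probability at most $2/(K+1)$. Theorem~\ref{thm:test} now gives \eqref{eq:fid}.

For (c), replace each use of $\WC_p$ by its LOCC simulation from Section~\ref{sec:def}. An adaptive protocol with $n$ uses becomes an LOCC protocol on $\rho_p^{\ot n}$, and (b) applies.
\end{proof}

\section{Discussion of the capacities of the pinwheel channels}\label{sec:disc}

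As $p\to\infty$ we have shown that
\[
\QC(\WC_p)\le\QC_\leftrightarrow(\WC_p)=E_D(\rho_p)=O\big((\log p)^{-1/20}\big),\qquad
\QC_{\rm SEP}(\WC_p)=\PC(\WC_p)=\CC(\WC_p)=1 .
\]
We list some consequences and comparisons.

\begin{itemize}
\item \emph{Separable monotones do not approximate $E_D$.} Let $f$ be nonincreasing under separable operations, with $f(\Phi_2)=1$. Theorem~\ref{thm:main}(a) forces $f(\rho_p)=1$. So there is no dimension-independent inequality $E_D\ge\varphi(f)$ with $\varphi(1)>0$. This covers the logarithmic negativity, the Rains bound, the relative entropy of entanglement, the regularizations of the last two, and the separable and PPT distillable entanglement. In particular, any channel bound that dominates the Rains bound of the Choi state is at least one for $\WC_p$. The transposition bound used in~\cite{LLSSS} is of this kind.

\item \emph{The additive gap is unbounded too.} A separable operation maps $\rho_p^{\ot r}$ to $r$ perfect ebits, while $E_D(\rho_p^{\ot r})=rE_D(\rho_p)$ is as small as we wish for large $p$.

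\item \emph{The platypus channels behave differently.} Suppose that $d-1=s^2$. One use of $\mathcal M_d$ distributes, up to relabeling, a uniform mixture of the states $(\ket{0,j}+\ket{j,0})/\sqrt2$, with $j$ in an $s\times s$ grid. Let Alice measure with the Kraus operators $s^{-1/2}\dya0+\sum_{j\in\text{row}}\dya j$, and let Bob do the same with columns. They announce the results, and each projects onto the span of $\ket0$ and the cell where the row and column meet. This yields a perfect ebit with probability $1/s$. So for these channels, LOCC achieves a constant fraction of the transposition bound $\log(1+1/s)$.

\item \emph{Private states.} States with a perfect key and little distillable entanglement go back to~\cite{HHHO}. There, as for the channels of~\cite{LLSSS}, the bound comes from the partial transpose and applies to separable operations as well. The private bit in $\rho_p$ is a full ebit for separable operations. Bounding distillation by restricted distinguishability from a separable state follows Piani~\cite{Piani}. Comparing a private state with its dephased version follows Christandl and Ferrara~\cite{CF}.

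\item \emph{Other asymptotic separations.} Lami~\cite{Lami} shows that PPT distillable entanglement can lie strictly below the regularized Rains bound. Barber and Pirandola~\cite{BP} separate LOCC assistance from assistance by non-entangling operations, a class larger than the separable one, for qubit depolarizing channels. We know of no earlier result giving an unbounded ratio between separable and LOCC distillation rates.

\item \emph{Hypothesis testing.} Cheng, Winter and Yu~\cite{CWY} asked whether the strict inclusions between restricted classes of measurements persist for many copies, and they separated the separable from the PPT class. Aubrun and Lancien~\cite{AL} asked about unbounded gaps for a single copy. By Theorem~\ref{thm:test}, the Stein exponent of $\rho_p$ against $\sigma_p$ is at most $\ep$ for LOCC tests and at least one for separable tests.
\end{itemize}

\section{Concluding remarks}\label{sec:end}

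In a platypus channel, the ebit carried by each Kraus operator is lost because the possible positions of the ebit overlap. In a pinwheel channel the positions are disjoint rectangles, and the ebit is lost only because a conversation has to narrow them down step by step. This second obstacle can be almost total, even with collective processing and unlimited interaction.

Our result has three limitations. First, the dimension that the proof needs is exponential in a power of $1/\ep$, and we have not optimized it. Second, the distillable entanglement is small but not zero: projecting locally onto one tile shows that $E_D(\rho_p)\ge N^{-2}$. Third, $\rho_p$ contains a full bit of secret key. It would be interesting to know whether a state that separable operations turn into an ebit can have an arbitrarily small two-way secret key rate.

\end{document}
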